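\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm,mathrsfs,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{defn}{Definition}
\newtheorem{ex}{Example}
\newcommand{\I}{\mathcal{I}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Lip}{\mathcal{L}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\tw}{\mathrm{tw}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\epsilon}
\newcommand{\dd}{\,\mathrm{d}}

\title{On Pure and Approximate Differential Privacy in Graphical Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask when approximate differential privacy can do anything that pure
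differential privacy cannot, if the data follow a graphical model. The answer is
a property of the graph. Suppose that deleting a random set of records, each with
probability $\eps/\mathrm{polylog}$, leaves treewidth $w$. Then every
$(\eps,\delta)$-private mechanism with $\log(1/\delta)\ge (w+1)\cdot\mathrm{polylog}$
is statistically indistinguishable, under the model, from a mechanism that is
$5\eps$-private on all datasets. This covers trees, planar graphs and lattices,
however strong the dependence. We prove a converse on every graph. Up to
polylogarithmic factors, fractional treewidth-fragility decides whether the two
notions of privacy agree at a fixed $\eps$, and treewidth decides whether they
agree at all $\eps$. We also treat $n$ i.i.d.\ records from a Bayesian network on
$m$ variables, with bounded in-degree and unknown parameters bounded away from $0$
and $1$. There the two notions merge at $n\approx m/\eps^2$.
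\end{abstract}

\section{Introduction}

A statistician $\mathscr{B}$ holds sensitive records, together with a
probabilistic model of how they arose. She has designed a mechanism that reports
to a third party $\mathscr{A}$: perhaps a posterior, a sample from it, or a
synthetic dataset. Like most mechanisms in use, hers satisfies \emph{approximate}
differential privacy, which tolerates an additive slack $\delta$. She would prefer
the \emph{pure} guarantee, with $\delta=0$. In the worst case pure privacy is much
more restrictive. But a Bayesian requires only privacy to hold in the worst case,
and she measures utility under her model. Does she lose anything by insisting on
$\delta=0$?

\citet{zhang} proposed that conditional independence should govern privacy, as it
governs the statistical and computational cost of inference. They supported this
with bounds for four particular mechanisms. We prove a form of their thesis that
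concerns all mechanisms at once and has a converse: \emph{the dependency graph
determines whether $\delta$ is of any use.}

\paragraph{Main Contributions.}
Given an arbitrary $(\eps,\delta)$-private mechanism, we seek an $O(\eps)$-private
one that induces almost the same joint law of data and output
(cf.\ Table~\ref{tab:summary}). It uses the same records and has almost the same
risk for every bounded loss. We construct one when the records form a graphical
model of small treewidth (Theorem~\ref{thm:tw}). We then allow any graph whose
treewidth becomes small after a sparse random deletion
(Theorem~\ref{thm:fragile}). Conversely, every graph that resists such deletions
carries a model under which an approximately private mechanism can publish the
whole dataset, while no purely private one can (Theorem~\ref{thm:lower}). The
resulting dichotomy, Theorem~\ref{thm:dichotomy}, is our main result. Finally we
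return to the Bernoulli networks of \citet{zhang}, where the graph lies inside each
record and the parameters are unknown. Up to logarithms, we find the sample size
at which $\delta$ ceases to help (Theorem~\ref{thm:bn}). Our constructions are
information-theoretic, and we make no claim about running time.

\paragraph{Related Work.}
Worst-case separations of pure from approximate privacy are classical
\citep{ht,de,bns,su}. The two notions essentially coincide in the non-interactive
local model \citep{local}. In the central model, \citet{lin} purify a mechanism by
post-processing, which needs $\delta$ to be small relative to the size of the
output space. \citet{css} refine this with a dominating reference measure.
\citet{fitz} and \citet{zou} obtain pure versions of one mechanism, private
multiplicative weights. Our bounds hold for every mechanism and do not involve the
output space.

Closest in spirit is the work of \citet{rogers}. They show that approximate
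privacy, like pure privacy, bounds max-information when records are independent,
and they use an error-correcting code to show that this fails under dependence.
Codes also drive our converse. Pufferfish mechanisms for correlated records
\citep{song} change the definition of privacy, which we do not. Treewidth appears
in \citet{ghazi} as a parameter of running time.

We view privacy as Lipschitz continuity of a log-likelihood, as do \citet{dimi}
and \citet{zhang}. Our rule for products is an $L^1$ analogue of dimension
reduction in Lipschitz testing \citep{jha,dixit,cdjs}, proved with the lemma of
\citet{ct}. We treat the case of independent records as a tool and do not count it
as a contribution. Fractional fragility is due to \citet{dvorak}, following
\citet{baker}. The converse draws on flow--cut duality \citep{lr,marx}, random
partitions \citep{ckr} and expander codes \citep{ss}. \citet{kashyap} showed that
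good codes need graphs of large treewidth.

\begin{table}[t]
\centering\small
\begin{tabular}{|l|l|l|l|}
\hline
\textbf{Model} & \textbf{Pure privacy} & \textbf{Distance} & \textbf{Result}\\ \hline
Treewidth $w$ & $2\eps$ & $\le n^{O((w+1)\log q)}\delta$ & Theorem~\ref{thm:tw}\\ \hline
$\tw_\gamma=w$, $\gamma\asymp\eps/\log(nq/\beta)$ & $5\eps$ &
 $\le\beta+n^{O((w+1)\log q)}\delta$ & Theorem~\ref{thm:fragile}\\ \hline
Any graph with large $\tw_\gamma$ & $O(\eps)$ & can be near $1$ & Theorem~\ref{thm:lower}\\ \hline
I.i.d.\ network, $n\gtrsim m\eps^{-2}\log^3n$ & $5\eps$ & $\le4/n+8n\delta$ & Theorem~\ref{thm:bn}\\ \hline
I.i.d.\ network, $m\le n\lesssim m\eps^{-2}$ & $O(\eps)$ & can be near $1$ & Theorem~\ref{thm:bn}\\ \hline
\end{tabular}
\caption{Distance from an $(\eps,\delta)$-private mechanism to the nearest purely
private one. Parameters are defined below.}
\label{tab:summary}
\end{table}

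\section{Problem Setting}

A dataset is a point $x=(x_i)_{i\in\I}$ of $\Omega=\prod_{i\in\I}\X_i$, where
$|\I|=n\ge2$. Each record space $\X_i$ has at most $q$ elements, $q\ge2$. We write
$d$ for Hamming distance, call $x,x'$ \emph{neighbours} if $d(x,x')=1$, and set
$\Lambda=1+\lceil\log_2n\rceil$. For a finite measure $\mu$ on $\Omega$, let $|\mu|$
be its mass and $\|f\|_\mu=\sum_x\mu(x)|f(x)|$. The point mass at $a$ is $\one_a$.

\subsection{Probabilistic Graphical Models}

A distribution $\mu$ on $\Omega$ \emph{factorises} over a graph $G$ on $\I$ if it is
proportional to a product of non-negative functions, each depending on the records
of one clique. A Bayesian network on the records factorises over its moral graph.
We write $\tw(G)$ for treewidth, taken to be $0$ if $G$ has no vertices.

\begin{defn}[Fractional Treewidth-Fragility]
For $\gamma\ge0$, let $\tw_\gamma(G)$ be the least $w$ for which there is a random
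set $S\subseteq\I$ with $\Pr[i\in S]\le\gamma$ for all $i$, and with
$\tw(G-S)\le w$ always.
\end{defn}

Thus $\tw_0=\tw$, and $\tw_\gamma$ is non-increasing in $\gamma$.

\begin{ex}\label{ex:graphs}
Trees have treewidth $1$. Planar graphs can have treewidth of order $\sqrt n$, but
deleting every $\lceil1/\gamma\rceil$-th breadth-first layer, with a random offset,
gives $\tw_\gamma=O(1/\gamma)$ \citep{baker}. For a box in the lattice
$\mathbb{Z}^r$, deleting randomly shifted hyperplanes gives
$\tw_\gamma\le\lceil r/\gamma\rceil^r$. Bounded-degree expanders have no sublinear
balanced separators, so they have $\tw_\gamma$ linear in $n$ for small constant
$\gamma$.
\end{ex}

\subsection{Differential Privacy}

A mechanism $M$ assigns to each $x\in\Omega$ a distribution $M(x)$ on an arbitrary
measurable space.

\begin{defn}[Differential Privacy; cf.\ \citealp{dmns}]
$M$ is $(\eps,\delta)$-DP if $M(x)(B)\le e^\eps M(x')(B)+\delta$ for all neighbours
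$x,x'\in\Omega$ and all events $B$. It is $\eps$-DP, or pure, if this holds with
$\delta=0$.
\end{defn}

We compare mechanisms through their \emph{distance under $\mu$},
\[
\Delta_\mu(M,M')=\sum_x\mu(x)\,\TV\big(M(x),M'(x)\big).
\]
For a distribution $\mu$ this is the total variation distance between the two joint
laws of data and output. It bounds the change in the expectation of any
$[0,1]$-valued loss, including losses that compare the output with the true
posterior. Privacy is always required on all of $\Omega$, so it survives if the
model is wrong. The pure mechanism will depend on the model. This is unavoidable,
as point masses factorise over every graph and the worst-case separations would
otherwise apply.

\section{Pure Privacy by Likelihood Repair}

Let $f(x,y)$ be the density of $M(x)$ with respect to a common dominating measure
$\dd y$. Define
\[
\Lip_\eta=\{g:\Omega\to[0,\infty)\ :\ g(x)\le e^\eta g(x')
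\text{ for all neighbours }x,x'\}.
\]
This cone is closed under sums, maxima and minima. Pure $\eta$-privacy says that the
likelihood $f(\cdot,y)$ lies in $\Lip_\eta$ for almost all $y$. Approximate privacy
says only that
\begin{equation}\label{eq:hockey}
\int\big(f(x,y)-e^\eps f(x',y)\big)_+\dd y\le\delta
\qquad\text{for all neighbours }x,x'.
\end{equation}
We shall move each likelihood into $\Lip_\eta$, and charge the cost to its
violations on neighbouring pairs.

\subsection{A Calculus of Repair Costs}

Fix $0\le\eps\le\eta$. For non-negative weights $W$ on ordered pairs of neighbours,
let
\[
V_W(f)=\sum_{x,x'}W(x,x')\big(f(x)-e^\eps f(x')\big)_+ .
\]
We say that $W$ \emph{certifies} $\mu$ if
$\min_{g\in\Lip_\eta}\|f-g\|_\mu\le V_W(f)$ for every $f:\Omega\to[0,\infty)$. The
\emph{repair cost} $\kappa(\mu)$ is the least total weight of a certificate. The
weights must not depend on $f$, so that we can integrate over $y$ and use
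\eqref{eq:hockey}.

\begin{lemma}\label{lem:normalise}
Let $\mu$ be a finite measure and let $M$ have densities $f$.
\begin{enumerate}
\item If $g$ is measurable and $g(\cdot,y)\in\Lip_\eta$ for all $y$, then some
$2\eta$-DP mechanism $M'$ has
$\Delta_\mu(M,M')\le\int\|f(\cdot,y)-g(\cdot,y)\|_\mu\dd y$.
\item If $M$ is $(\eps,\delta)$-DP, then some $2\eta$-DP mechanism $M'$ has
$\Delta_\mu(M,M')\le\kappa(\mu)\delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Assume that $\mu\ne0$ and that the integral is finite. Then
$Z(x)=\int g(x,y)\dd y$ is finite and lies in $\Lip_\eta$. If $Z\equiv0$, the bound
equals $|\mu|$ and a constant mechanism will do. Otherwise $Z>0$, the densities
$g/Z$ are $2\eta$-DP, and
$\int|f-g/Z|\dd y\le\int|f-g|\dd y+|Z-1|\le2\int|f-g|\dd y$.
For part~2, let $g(\cdot,y)$ be the minimiser of $\|f(\cdot,y)-g\|_\mu$ over
$\Lip_\eta$ that has least Euclidean norm. It is a semialgebraic, hence measurable,
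function of $f(\cdot,y)$. Apply part~1 and \eqref{eq:hockey}.
\end{proof}

The following rules are proved in Appendix~\ref{app:calculus}.

\begin{lemma}\label{lem:calculus}
Repair costs satisfy:
\begin{enumerate}
\item \emph{(Domination)} If $\mu\le c\nu$, then $\kappa(\mu)\le c\,\kappa(\nu)$.
\item \emph{(Two points)} $\kappa(\one_a+\one_b)\le2d(a,b)$.
\item \emph{(Mixtures)} $\kappa(\sum_j\mu_j)\le\sum_{j,l}\kappa(\mu_j+\mu_l)$.
\item \emph{(Products)} Let $W_j$ certify $\mu_j$, for measures $\mu_j$ on disjoint
blocks of records. Give a pair $x,x'$ that differs in block $j$ the weight
$2W_j(x_j,x_j')\prod_{l\ne j}\mu_l(x_l)$. These weights certify
$\bigotimes_j\mu_j$. In particular
$\kappa(\bigotimes_j\mu_j)\le2\sum_j\kappa(\mu_j)\prod_{l\ne j}|\mu_l|$.
\end{enumerate}
\end{lemma}

\subsection{Graphs of Small Treewidth}

Conditioning on a separator writes a graphical model as a mixture of products.
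Repairs made separately for the components need not agree with one another. The
mixture rule says that it suffices to reconcile them two at a time. We therefore
induct on \emph{pairs} of models.

\begin{thm}\label{thm:tw}
Let $\mu$ factorise over a graph with at most $n$ vertices and treewidth at most
$w$. For every $(\eps,\delta)$-DP mechanism $M$ there is a $2\eps$-DP mechanism $M'$
with
\[
\Delta_\mu(M,M')\le K_w\delta,\qquad K_w=2n\,(64q^{w+1})^{2\Lambda}.
\]
\end{thm}

\begin{proof}
Take $\eta=\eps$ and call the graph $G$. For a vertex set $U$, let $K(U)$ be the
supremum of $\kappa(\nu+\nu')$ over distributions $\nu,\nu'$ that factorise over
$G[U]$. Note that $K(\emptyset)=0$. By \citet{rs}, there is a partition
$U=A\cup S\cup B$ with $|S|\le w+1$, with $|A|,|B|\le2|U|/3$, and with no edge
between $A$ and $B$. Conditioning $\nu$ and $\nu'$ on $x_S$ gives
\[
\nu+\nu'=\sum_{j=1}^Np_j\rho_j,\qquad
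\rho_j=\one_{a_j}\otimes\nu_j^A\otimes\nu_j^B,\qquad
N\le2q^{w+1},\qquad\sum_jp_j=2,
\]
where the distributions $\nu_j^A$ and $\nu_j^B$ factorise over $G[A]$ and $G[B]$. Now
\[
\rho_j+\rho_l\le(\one_{a_j}+\one_{a_l})\otimes(\nu_j^A+\nu_l^A)\otimes(\nu_j^B+\nu_l^B),
\]
and each factor has mass $2$. Rules 1, 2 and 4 give
$\kappa(\rho_j+\rho_l)\le8(2|S|+K(A)+K(B))$. Rules 1 and 3 give
$\kappa(\nu+\nu')\le\sum_{j,l}(p_j+p_l)\kappa(\rho_j+\rho_l)$, and
$\sum_{j,l}(p_j+p_l)=4N$. Hence
\[
K(U)\le64q^{w+1}\big(2|S|+K(A)+K(B)\big).
\]
By induction on $t\ge0$, we have $K(U)\le2|U|(64q^{w+1})^t$ whenever
$|U|<(3/2)^t$. Since $n<(3/2)^{2\Lambda}$, it follows that $\kappa(\mu)\le K_w$.
Apply Lemma~\ref{lem:normalise}.
\end{proof}

For Markov chains and trees over a fixed alphabet, an inverse polynomial $\delta$
can therefore be removed. No mixing or positivity assumption is needed.

\section{Pure Privacy by Pooling}

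A large separator has too many configurations for the mixture rule. Instead we can
read it through randomised response, with so little noise that it is almost always
read correctly. This protects the records in the separator only weakly. However, if
each record seldom lies in the separator, then a \emph{geometric} mean over
separators averages the privacy losses.

\begin{algorithm}[htb]
\begin{algorithmic}[1]
\STATE \textbf{Input} data $x$; mechanism $M$; model $\mu$ on $G$; parameters
$\eps,\beta$
\STATE set $L=\ln(3n^2q/\beta)$, $\gamma=\eps/(2L)$ and $w=\tw_\gamma(G)$
\STATE take sets $S_1,\dots,S_r$ with probabilities $p_j>0$ that witness
$\tw_\gamma(G)$, where $r\le n+1$
\FOR{$j=1,\dots,r$}
\STATE for each value $a$ of $x_{S_j}$, obtain $M_{j,a}$ by applying
Theorem~\ref{thm:tw} to $M(a,\cdot)$ and $\mu(\cdot\mid x_{S_j}=a)$
\STATE define $M_j(x)$: independently for $i\in S_j$, draw $a_i\in\X_i$ with
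probability proportional to $e^L$ if $a_i=x_i$ and to $1$ otherwise; then run
$M_{j,a}(x_{\I\setminus S_j})$
\ENDFOR
\STATE output $y$ with density proportional to $g(x,y)=\prod_jf_j(x,y)^{p_j}$,
where $f_j$ is the density of $M_j$
\end{algorithmic}
\caption{Pooling over Random Separators}\label{alg:pool}
\end{algorithm}

Line~3 is possible by Carath\'eodory's theorem, applied to the indicator vectors of
the sets. If $\mu(x_{S_j}=a)=0$, we let $M_{j,a}$ be constant. All densities refer
to one dominating measure, and the normalisation in the last line is that of
Lemma~\ref{lem:normalise}.

\begin{thm}\label{thm:fragile}
Let $\mu$ factorise over $G$, let $M$ be $(\eps,\delta)$-DP, and let
$\beta\in(0,1)$. Algorithm~\ref{alg:pool} defines a $5\eps$-DP mechanism $M'$ with
\[
\Delta_\mu(M,M')\le\beta+3nK_w\delta,\qquad
w=\tw_\gamma(G),\qquad\gamma=\frac{\eps}{2\ln(3n^2q/\beta)}.
\]
\end{thm}

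\begin{proof}
\emph{Privacy.} Changing record $i$ changes $f_j$ by a factor of at most $e^L$ if
$i\in S_j$, and at most $e^{2\eps}$ otherwise. So $g(\cdot,y)\in\Lip_{2\eps+\gamma L}$,
and $M'$ is private at level $4\eps+2\gamma L=5\eps$.

\emph{Utility.} The restriction $M(a,\cdot)$ is $(\eps,\delta)$-DP, and the
conditional law in line~5 factorises over $G-S_j$. In line~6 we have $a=x_{S_j}$
except with probability at most $nqe^{-L}$. Thus
$\Delta_\mu(M,M_j)\le nqe^{-L}+K_w\delta$. The value $g$ lies between $\min_jf_j$
and $\max_jf_j$, so $|f-g|\le\sum_j|f-f_j|$. Lemma~\ref{lem:normalise} gives
\[
\Delta_\mu(M,M')\le2(n+1)\big(nqe^{-L}+K_w\delta\big)\le\beta+3nK_w\delta.\qedhere
\]
\end{proof}

Example~\ref{ex:graphs} now yields the following, which includes planar Ising
models at all temperatures.

\begin{cor}
There is an absolute constant $C$ with the following property. If $\mu$ factorises
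over a planar graph, $\eps\in(0,1]$ and
$\ln(1/\delta)\ge C\eps^{-1}\ln n\,\ln q\,\ln(nq)$, then every $(\eps,\delta)$-DP
mechanism is within distance $1/n$ of a $5\eps$-DP mechanism under $\mu$.
\end{cor}

\section{Separation by Codes on the Graph}

We now show that the graph parameter of Theorem~\ref{thm:fragile} is the right one.
The proofs of the next three statements are in Appendix~\ref{app:lower}.

\subsection{Separated Datasets and Short Routes}

Approximate privacy can tell well-separated sets apart, however many there are.
This is the propose-test-release argument of \citet{dl}.

\begin{lemma}\label{lem:ptr}
Let the non-empty sets $A_u\subseteq\Omega$ have pairwise distance at least $s>0$.
For $\eps\in(0,1]$ and $\delta=e^{-\eps s/4}$, some $(\eps,\delta)$-DP mechanism
outputs $u$ with probability at least $1-\delta$ whenever $x\in A_u$.
\end{lemma}

Pure privacy cannot do so if very many of the sets lie in a small ball. To build
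such a family we need many short paths that overlap little. A \emph{routing rule}
on a non-empty set $U\subseteq\I$ is a randomised map that, given $(u,v)\in U^2$,
either returns a $u$--$v$ path in $G$ or gives up. A single vertex counts as a path.

\begin{lemma}\label{lem:route}
Let $k\ge1$, $\tw_\gamma(G)>16\Lambda^2k$ and
$\lambda_0=16\Lambda^2/\gamma\in(0,\infty]$. Then some set $U$ has a routing rule
whose paths have at most $\lambda_0$ vertices, and which on a uniform pair from
$U^2$ succeeds with probability at least $1/2$ and uses each vertex with
probability at most $1/k$.
\end{lemma}

We route the edges of an expander by this rule, and let the paths carry the symbols
of a code.

\begin{thm}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let $G$ be any
graph on $n$ vertices, let $\gamma\ge0$, and suppose
$w=\tw_\gamma(G)\ge32\Lambda^2$. Let $b$ be an integer with $2^b\ge4096\Lambda^2$.
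Then there are a number $\lambda\ge1$ with $\gamma\lambda\le16\Lambda^2$, and a
distribution $\mu$ that factorises over $G$ with records of $O(b\Lambda^3)$ bits,
such that for $x\sim\mu$:
\begin{enumerate}
\item For each $\eps\in(0,1]$ and $\delta=\exp(-c\eps\lambda w/\Lambda^5)$, some
$(\eps,\delta)$-DP mechanism outputs $x$ itself with probability at least
$1-\delta$.
\item Every $\eps'$-DP mechanism with $\eps'\le b/(8\lambda)$ outputs $x$ with
probability at most $1/n$.
\end{enumerate}
\end{thm}

\subsection{The Dichotomy}

Let $(G_n)$ be any sequence of graphs, with $G_n$ on $n$ vertices and $n$ ranging
over an infinite set. Let $\mathcal{E}\subseteq(0,1]$ be a set of privacy levels,
and fix a constant $K\ge5$. We say that \emph{$\delta$ is dispensable on
$\mathcal{E}$} if for every $a>0$ there is an $a'>0$ such that the following holds
for all large $n$. Whenever $\mu$ factorises over $G_n$ with records of at most
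$(\ln n)^a$ bits, $\eps\in\mathcal{E}$ and $\delta\le\exp(-(\ln n)^{a'})$, every
$(\eps,\delta)$-DP mechanism is within distance $1/n$ of a $K\eps$-DP mechanism
under $\mu$.

\begin{thm}\label{thm:dichotomy}
For every sequence $(G_n)$:
\begin{enumerate}
\item For any fixed $\eps\in(0,1]$, $\delta$ is dispensable on $\{\eps\}$ if and
only if, for every $a>0$, the quantity $\tw_\gamma(G_n)$ at $\gamma=(\ln n)^{-a}$ is
at most polylogarithmic in $n$.
\item $\delta$ is dispensable on $(0,1]$ if and only if $\tw(G_n)$ is at most
polylogarithmic in $n$.
\end{enumerate}
When either condition fails, the distance to pure privacy can tend to $1$ along a
subsequence.
\end{thm}

\begin{proof}
Sufficiency follows from Theorem~\ref{thm:fragile} with $\beta=1/(2n)$ in part~1,
and from Theorem~\ref{thm:tw} in part~2. In both cases $\ln K_w$ is polylogarithmic.

For necessity, pass to a subsequence on which $w=\tw_\gamma(G_n)$ outgrows every
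power of $\ln n$. Here $\gamma=(\ln n)^{-a}$ for some $a$ in part~1, and $\gamma=0$
in part~2. Apply Theorem~\ref{thm:lower}. In part~1 take
$b=\lceil128K\Lambda^2/\gamma\rceil$. In part~2 take
$b=\lceil\log_2(4096\Lambda^2)\rceil$ and $\eps=1/(8K\lambda)$. In both cases the
records have polylogarithmically many bits, $K\eps\le b/(8\lambda)$, and
$\eps\lambda$ is bounded below. So $\ln(1/\delta)$ outgrows every power of $\ln n$,
while the distance is at least $1-\delta-1/n$.
\end{proof}

There are thus three kinds of graph. On trees, $\delta$ is dispensable at all
privacy levels. On square grids it is dispensable at each fixed level, but not
uniformly as $\eps\to0$. On expanders it is dispensable at no level.

\section{Pure Privacy for Unknown Parameters}

In most Bayesian inference the records are i.i.d.\ from $P_\theta$, on a common
finite space $\X$, and are coupled only through the unknown $\theta$. Here we can
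ask for more: one pure mechanism that works for all $\theta$, and hence for all
priors. It suffices to solve a single coarse estimation problem under pure privacy.
Proofs are in Appendix~\ref{app:bn}.

Call a strictly positive distribution $Q$ \emph{$(L,\tau)$-close} to $P$ if the set
where $|\ln(P/Q)|>L$ has probability at most $\tau$ under both $P$ and $Q$.

\begin{prop}\label{prop:learn}
Let $L\le1$ and $0<\beta\le1/4$. Suppose that an $L$-DP algorithm with finite range,
given $x\sim P_\theta^n$, returns a distribution $(L,\beta/n)$-close to $P_\theta$
with probability at least $1-\beta$, for every $\theta$. Then for every
$(\eps,\delta)$-DP mechanism $M$ there is a $(4\eps+19L)$-DP mechanism $M'$ with
$\sup_\theta\Delta_{P_\theta^n}(M,M')\le4\beta+8n\delta$.
\end{prop}

Now let each record follow a Bayesian network on $m$ Bernoulli variables, as in the
running example of \citet{zhang}. Variable $i$ has a parent set $\pi_i$ of size at
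most $\bar\pi$. It equals $1$ with probability $\theta_{i,j}$ when its parents take
the value $j$. We let each $\theta_{i,j}$ range over $[a,1-a]$, where $0<a\le1/4$.

\begin{thm}\label{thm:bn}
There are $C=C(a,\bar\pi)$ and an absolute constant $c>0$ such that, for every such
network and every $\eps\in(0,1]$:
\begin{enumerate}
\item If $n\ge Cm\eps^{-2}\ln^3n$, then for every $(\eps,\delta)$-DP mechanism $M$
there is a $5\eps$-DP mechanism $M'$ with
$\sup_\theta\Delta_{P_\theta^n}(M,M')\le4/n+8n\delta$.
\item If $n\ge m$ and $\delta=\exp(-c\eps\sqrt{mn})$, then there is an
$(\eps,\delta)$-DP mechanism $M$ such that
$\sup_\theta\Delta_{P_\theta^n}(M,M')\ge1-\delta-3e^{-cm}$ for every $\eps'$-DP
mechanism $M'$ with $\eps'\le c\sqrt{m/n}$.
\end{enumerate}
\end{thm}

Part~2 applies to $\eps'=5\eps$ whenever $m\le n\le c^2m/(25\eps^2)$. The threshold
of part~1 is therefore sharp up to logarithms, for $\eps$ below an absolute
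constant. Above it, every method of posterior release with $\delta=o(1/n)$ has a
pure counterpart with asymptotically the same behaviour.

\section{Conclusions}

When utility is measured under a graphical model, the gap between pure and
approximate privacy is controlled by the graph. Treewidth, which also governs exact
inference, settles the question for all privacy levels at once. At a fixed level
the weaker condition of fractional fragility takes its place.

The characterisation ignores polylogarithmic factors. Its converse uses undirected
models and records of polylogarithmic length. We have not determined the threshold
for $\delta$ at a prescribed, polynomially small $\eps$. We also do not know when
the pure mechanisms can be run efficiently.

\appendix

\section{Proof of Lemma~\ref{lem:calculus}}\label{app:calculus}

\paragraph{Domination.} If $W$ certifies $\nu$, then $cW$ certifies $\mu$.

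\paragraph{Two points.} Let $a=z_0,\dots,z_r=b$ be a shortest path in $\Omega$. The
function $g(z)=\max\{f(a)e^{-\eps d(a,z)},f(b)e^{-\eps d(b,z)}\}$ lies in
$\Lip_\eps\subseteq\Lip_\eta$. Its error at $b$ is the positive part of
\[
e^{-\eps r}f(a)-f(b)=\sum_{t=0}^{r-1}e^{-\eps(r-t)}\big(f(z_t)-e^\eps f(z_{t+1})\big),
\]
and symmetrically at $a$. Unit weights on the path, in both directions, therefore
form a certificate.

\paragraph{Mixtures.} Given $f$, let $g_{jl}\in\Lip_\eta$ be a best approximation
under $\mu_j+\mu_l$. As in the lattice proof of the Stone--Weierstrass theorem, put
$g=\max_j\min_lg_{jl}\in\Lip_\eta$. For every $j$ we have
$\min_lg_{jl}\le g\le\max_lg_{lj}$, so
$|f-g|\le\sum_l(|f-g_{jl}|+|f-g_{lj}|)$. Integrating against $\mu_j$ and summing
over $j$ gives
\[
\|f-g\|_{\sum_j\mu_j}\le\sum_{j,l}\|f-g_{jl}\|_{\mu_j+\mu_l}.
\]
So the sum of the certificates of the pairs certifies the mixture.

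\paragraph{Products.} We may assume that no $\mu_j$ is zero. For any non-zero
measure $\nu$, we first construct a map $T$ from non-negative functions to
$\Lip_\eta$ such that
\begin{enumerate}
\item[(i)] $T$ preserves order, and $T(cf)=cTf$ for $c>0$;
\item[(ii)] $\sum_x\nu(x)Tf(x)=\sum_x\nu(x)f(x)$;
\item[(iii)] $Tg=g$ on the support of $\nu$ for every $g\in\Lip_\eta$.
\end{enumerate}
Any order-preserving map with property (ii) satisfies the inequality of \citet{ct},
\begin{equation}\label{eq:ct}
\|(Tf-Th)_+\|_\nu\le\|(f-h)_+\|_\nu .
\end{equation}
Indeed $(Tf-Th)_+\le T(\max\{f,h\})-Th$, whose integral is the right-hand side. In
particular, such a map does not increase $\|\cdot\|_\nu$-distances.

For an ordered pair $x\ne x'$ in the support of $\nu$, let $\rho=e^{\eta d(x,x')}$
and define a \emph{move} by
\[
t=\frac{\nu(x)f(x)+\nu(x')f(x')}{\rho\nu(x)+\nu(x')},\qquad
f(x)\leftarrow\min\{f(x),\rho t\},\qquad f(x')\leftarrow\max\{f(x'),t\}.
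\]
If $f(x)\le\rho f(x')$, the move does nothing. Otherwise
$f(x)>\rho t\ge t>f(x')$, and it strictly decreases the energy $\sum\nu f^2$. Moves
are continuous and satisfy (i)--(iii). Sweep repeatedly through all ordered pairs in
a fixed order. By (ii) the iterates are bounded on the support, so they have a limit
point $f^*$ there. The energies converge, so by continuity a sweep does not change
the energy of $f^*$. Hence every move fixes $f^*$. By \eqref{eq:ct} the distance to
$f^*$ never increases, so the iterates converge to $f^*$. Set
\[
Tf(z)=\max_{x:\nu(x)>0}e^{-\eta d(x,z)}f^*(x).
\]
This function lies in $\Lip_\eta$ and equals $f^*$ on the support, and
(i)--(iii) pass to the limit. By (iii) and \eqref{eq:ct},
\begin{equation}\label{eq:two}
\|Tf-f\|_\nu\le2\min_{g\in\Lip_\eta}\|f-g\|_\nu .
\end{equation}

Now let $\mu=\mu_1\otimes\dots\otimes\mu_r$. Let $T_j$ apply the map for $\mu_j$ to
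block $j$, separately for each value $z$ of the other blocks. Write
$\mu_{-j}=\bigotimes_{l\ne j}\mu_l$ and
$V_j(f)=\sum_z\mu_{-j}(z)V_{W_j}(f(\cdot,z))$. By \eqref{eq:two},
$\|T_jf-f\|_\mu\le2V_j(f)$.

Let $l\ne j$. Fix neighbouring values $u,u'$ of block $j$, and fix all blocks other
than $j$ and $l$. Write $f_u,f_{u'}$ for the resulting functions of block $l$, and
$T$ for the map of $\mu_l$. By (i) and \eqref{eq:ct},
\[
\|(Tf_u-e^\eps Tf_{u'})_+\|_{\mu_l}\le\|(f_u-e^\eps f_{u'})_+\|_{\mu_l},
\]
so $V_j(T_lf)\le V_j(f)$. Also, by (i), $f_u\le e^\eta f_{u'}$ implies
$Tf_u\le e^\eta Tf_{u'}$. Thus $T_l$ does not undo the repair of block $j$. It
follows that $g=T_r\cdots T_1f$ lies in $\Lip_\eta$, and that
\[
\|f-g\|_\mu\le2\sum_jV_j(T_{j-1}\cdots T_1f)\le2\sum_jV_j(f).
\]
This is the stated certificate. \qed

\section{Proofs for Separation by Codes}\label{app:lower}

\subsection{Proof of Lemma~\ref{lem:ptr}}

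Let $t(x)=\min_ud(x,A_u)$, and let $u(x)$ be a fixed minimiser. Put $\tau=(s-2)/4$.
Output $u(x)$ if $t(x)+\mathrm{Lap}(1/\eps)\le\tau$, and output $\bot$ otherwise. On
$A_u$ the failure probability is at most $\frac12e^{-\eps\tau}\le\delta$. The test is
$\eps$-DP, which settles neighbours with $u(x)=u(x')$. If $u(x)\ne u(x')$, then
$s\le t(x)+1+t(x')\le2t(x)+2$, so $t(x)\ge2\tau$. An output other than $\bot$ then
has probability at most $\frac12e^{-\eps\tau}\le\delta$, and the probabilities of
$\bot$ are within a factor $e^\eps$. \qed

\subsection{Proof of Lemma~\ref{lem:route}}

Suppose that no set $U$ has such a rule. We show that
$\tw_\gamma(G)\le16\Lambda^2k$.

\paragraph{Lengths.} Fix a non-empty $U$. The rules with paths of at most
$\lambda_0$ vertices and success probability at least $1/2$ form a polytope,
possibly empty. Each of them uses some vertex with probability above $1/k$. By the
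minimax theorem there is a probability vector $\omega$ on $\I$ under which each of
them has expected path weight above $1/k$, where giving up has weight $0$. Give
vertex $v$ the length
\[
\ell(v)=k\omega(v)+1/\lambda_0,
\]
and let $\ell(u,v)$ be the least total length of a $u$--$v$ path, ends included. A
path of length at most $1$ has at most $\lambda_0$ vertices and weight at most
$1/k$. So fewer than half of the pairs in $U^2$ have $\ell(u,v)\le1$. Otherwise,
routing just those pairs would contradict the choice of $\omega$.

\paragraph{One cut.} We use a vertex form of the partition of \citet{ckr}. Draw $R$
uniformly from $[0,1/2]$, and order $U$ uniformly at random. Say that $u$
\emph{reaches} $v$ if $\ell(u,v)-\ell(v)\le R$, and \emph{covers} $v$ if
$\ell(u,v)\le R$. Every vertex reaches itself. The \emph{centre} of $v\in U$ is the
first $u\in U$ that reaches it. Delete $v$ unless its centre covers it.

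If $v,v'\in U$ are adjacent and both survive, then the centre of each reaches the
other, so their centres agree. Hence all pairs in a surviving component of $G[U]$
have $\ell(v,v')\le2R\le1$. Each component therefore has fewer than $|U|/\sqrt2$
vertices.

Rank the vertices $u\in U$ by increasing $\ell(u,v)$. The $j$-th can cause the
deletion of $v$ only if $R\in[\ell(u,v)-\ell(v),\ell(u,v))$ and it precedes the
$j-1$ vertices of smaller rank, all of which then reach $v$. So $v$ is deleted with
probability at most $\sum_{j\le n}2\ell(v)/j\le2\Lambda\ell(v)$.

Call $v$ \emph{heavy} if $k\omega(v)\ge1/\lambda_0$, and \emph{light} otherwise. The
expected number of deleted heavy vertices is at most $4\Lambda k$. Condition on this
number being at most $8\Lambda k$, an event of probability at least $1/2$. Each light
vertex is then deleted with probability at most $8\Lambda/\lambda_0$.

\paragraph{Recursion.} Start with $U=\I$ and cut each surviving component in turn,
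with new lengths. Nothing survives $2\Lambda$ levels. Let $S$ consist of the vertices
that were light when deleted. A vertex lies in at most one component at each level,
so $\Pr[v\in S]\le16\Lambda^2/\lambda_0=\gamma$. Treewidth is a maximum over
components, and adding a vertex raises it by at most one. Restoring the heavy
vertices level by level gives $\tw(G-S)\le2\Lambda\cdot8\Lambda k$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

Set $k=\lceil w/(16\Lambda^2)\rceil-1\ge w/(32\Lambda^2)$, and take $U$ and the rule
from Lemma~\ref{lem:route}. For some power of two $\lambda\le\lambda_0$, the rule
returns a path with between $\lambda$ and $2\lambda$ vertices with probability at
least $1/(2\Lambda)$. Make it give up in all other cases.

\paragraph{Embedding an expander.} Put $D=4096\Lambda^2$ and $t=256\Lambda$. By
\citet{mss}, for all $k$ and $D\ge3$ there is a $D$-regular bipartite multigraph $H$
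with $k$ vertices on each side whose non-trivial eigenvalues are at most
$2\sqrt{D-1}$ in absolute value. Since $2\sqrt D=t/2$, the expander mixing lemma
bounds the number of edges between sets $A,B$ on opposite sides by
\begin{equation}\label{eq:mixing}
e_H(A,B)\le\frac Dk|A||B|+\frac t2\sqrt{|A||B|}.
\end{equation}
Map the vertices of $H$ to independent uniform points of $U$. Apply the rule, with
fresh randomness, to the ends of each edge.

The expected fraction of edges routed is at least $1/(2\Lambda)$. So with
probability at least $1/(4\Lambda)$, at least $Dk/(4\Lambda)=4kt$ edges are routed.
Next, $H$ is a union of $D$ perfect matchings. Within one matching, the number of
paths through a given vertex of $G$ is binomial with mean at most $1$. It reaches
$12\Lambda$ with probability at most $1/(12\Lambda)!\le2^{1-12\Lambda}$, and
$nD2^{1-12\Lambda}<1/(4\Lambda)$. We can therefore fix an outcome, and a set $F$ of
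exactly $4kt$ routed edges, such that each vertex of $G$ lies on at most
$\rho=12\Lambda D$ of their paths.

\paragraph{The code.} Let $\mathbb{F}$ be the field of order $2^b\ge D$. At each
vertex $u$ of $H$, label the incident edges $e\in F$ with distinct elements
$\alpha_{u,e}\in\mathbb{F}$. Let $\mathcal{C}$ be the space of vectors
$z\in\mathbb{F}^F$ such that
\[
\sum_{e\in F:\,e\ni u}\alpha_{u,e}^{\,j}z_e=0
\qquad\text{for all }u\text{ and }0\le j<t,
\]
where $0^0=1$. There are $2kt$ constraints, so $|\mathcal{C}|\ge2^{2ktb}$.

Let $z\in\mathcal{C}$ be non-zero. Vandermonde matrices are invertible, so a vertex
of $H$ that meets the support of $z$ meets it in more than $t$ edges. If $A$ and $B$
are the sets of such vertices on the two sides, then
\[
t\sqrt{|A||B|}\le|\mathrm{supp}\,z|\le e_H(A,B).
\]
By \eqref{eq:mixing}, $\sqrt{|A||B|}\ge tk/(2D)$. Hence
$|\mathrm{supp}\,z|\ge t^2k/(2D)=8k$.

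\paragraph{The model.} Define a dataset $x(z)$ by letting record $v$ list the symbols
$z_e$ of the paths through $v$. Records have at most $\rho b=O(b\Lambda^3)$ bits. Let
$\mu$ be uniform on $\{x(z):z\in\mathcal{C}\}$. This set is defined by two kinds of
constraint. Consecutive records on a path must agree on its symbol, which is a
constraint on an edge of $G$. The checks at $u$ must hold, which is a constraint on
the single record to which $u$ was mapped. So $\mu$ factorises over $G$.

Distinct points of the support are at distance at least $s=8k\lambda/\rho$. As
$k\ge w/(32\Lambda^2)$ and $\rho=O(\Lambda^3)$, Lemma~\ref{lem:ptr} proves part~1.
Every point of the support is within distance $8kt\lambda$ of $x(0)$. So if $M'$ is
$\eps'$-DP with $\eps'\le b/(8\lambda)$, then
\[
\frac1{|\mathcal{C}|}\sum_z\Pr[M'(x(z))=x(z)]
\le\frac{e^{ktb}}{|\mathcal{C}|}\sum_z\Pr[M'(x(0))=x(z)]
\le(e/4)^{ktb}\le\frac1n .
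\]
This proves part~2. \qed

\section{Proofs for Unknown Parameters}\label{app:bn}

\subsection{Proof of Proposition~\ref{prop:learn}}

\begin{lemma}\label{lem:tilt}
Let $Q$ be a distribution on $\X$ and let $\nu=hQ^n$ with $h\in\Lip_J$. For every
$(\eps,\delta)$-DP mechanism $M$ there is a $(4\eps+6J)$-DP mechanism $M'$ with
$\Delta_\nu(M,M')\le4n\delta|\nu|$.
\end{lemma}

\begin{proof}
We may assume $h>0$, since otherwise $h\equiv0$. Put $\sigma=\eps+J$, and use the
calculus with $(\sigma,2\sigma)$ in place of $(\eps,\eta)$. For a single record, clip
$f$ to $[e^{-\sigma}\E_Qf,\,e^\sigma\E_Qf]$. By Jensen's inequality, each side of
the clipping costs at most $\sum_{u,u'}Q(u)Q(u')(f(u)-e^\sigma f(u'))_+$. So the
weights $2Q(u)Q(u')$ certify $Q$. By the product rule, $Q^n$ is certified by the
weights $4Q^n(x)Q(x_i')$ on pairs that differ in record $i$.

Apply this certificate to $hf(\cdot,y)$, where $f$ is now the density of $M$. For
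neighbours,
\[
\big(h(x)f(x,y)-e^\sigma h(x')f(x',y)\big)_+
\le h(x)\big(f(x,y)-e^\eps f(x',y)\big)_+ .
\]
By \eqref{eq:hockey} we obtain a measurable $g$ with $g(\cdot,y)\in\Lip_{2\sigma}$ and
$\int\|f-g/h\|_\nu\dd y=\int\|hf-g\|_{Q^n}\dd y\le4n\delta|\nu|$. As
$g(\cdot,y)/h\in\Lip_{2\eps+3J}$, Lemma~\ref{lem:normalise} applies.
\end{proof}

Let $A(Q\mid x)$ be the probability that the algorithm returns $Q$. First fix a
finitely supported prior $\xi$. For $Q$ close to $P_\theta$, let $E_{\theta,Q}$ be the
set where $|\ln(P_\theta/Q)|\le L$. Let $R_{\theta,Q}$ be the measure equal to
$P_\theta$ on this set and to $Q$ off it. Define
\[
\nu_Q(x)=A(Q\mid x)\sum_{\theta:\ Q\text{ close to }P_\theta}\xi(\theta)\,R_{\theta,Q}^n(x).
\]
Then $\nu_Q/Q^n\in\Lip_{3L}$. Lemma~\ref{lem:tilt} gives a $(4\eps+18L)$-DP mechanism
$M_Q$ with $\Delta_{\nu_Q}(M,M_Q)\le4n\delta|\nu_Q|$. Let $M'$ draw $Q$ from
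$A(\cdot\mid x)$ and then run $M_Q(x)$. By composition it is $(4\eps+19L)$-DP.

If $h\in\Lip_L$ is a function of one record and $\chi$ is a measure of mass at most
$\beta/n$, then
\begin{equation}\label{eq:swap}
\sum_uh(u)\chi(u)\le\frac{e\beta}n\sum_uh(u)P_\theta(u).
\end{equation}
The function $A(Q\mid\cdot)$ stays in $\Lip_L$ when other records are integrated out,
so we may apply \eqref{eq:swap} to it one record at a time. Taking $\chi$ to be the
restriction of $Q$ to $E_{\theta,Q}^c$ gives
\[
\sum_xA(Q\mid x)R_{\theta,Q}^n(x)\le(1+e\beta/n)^n\sum_xA(Q\mid x)P_\theta^n(x).
\]
Hence $\sum_Q|\nu_Q|\le e^{e/4}<2$. Taking $\chi$ to be the restriction of $P_\theta$
instead bounds by $e\beta$ the probability that $Q$ is close but some record falls
outside $E_{\theta,Q}$. So, outside an event of probability $(1+e)\beta$, the joint
law of $(x,Q)$ is at most $\nu_Q(x)$. By convexity of total variation,
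\[
\sum_\theta\xi(\theta)\,\Delta_{P_\theta^n}(M,M')\le(1+e)\beta+8n\delta .
\]

It remains to remove the dependence on $\xi$. Consider the vectors in
$[0,1]^\Omega$ that dominate $(\TV(M(x),M'(x)))_x$ for some $(4\eps+19L)$-DP
mechanism $M'$. They form a convex set. Apply the finite-dimensional minimax theorem
to its closure and to the closed convex hull of the $P_\theta^n$. This gives a vector
in the closure with mean at most $(1+e)\beta+8n\delta$ under every $P_\theta^n$. Since
$1+e<4$, a nearby vector of the set itself proves the proposition. \qed

\subsection{Proof of Theorem~\ref{thm:bn}}

\paragraph{Part 1.} Take $L=\eps/19$ and $\beta=1/n$. Constants here depend only on
$a$ and $\bar\pi$. Write $X=(X_1,\dots,X_m)$ for one record, in topological order.
For $\theta\ne\theta'$, let $r=\|\theta-\theta'\|_2$.

The log-ratio $\ln(P_\theta(X)/P_{\theta'}(X))$ is a sum of one term for each
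variable. Term $i$ has absolute value at most
$c_i=\max_j|\theta_{i,j}-\theta'_{i,j}|/a$. Its conditional mean under $P_\theta$ is
a Bernoulli KL-divergence, which lies in $[0,c_i^2]$. Also $\sum_ic_i^2\le r^2/a^2$.
By the Azuma--Hoeffding inequality, the log-ratio has absolute value at most
$r^2/a^2+(r/a)\sqrt{2\ln(2n^2)}$, except with probability $n^{-2}$. The same holds
under $P_{\theta'}$. So $P_{\theta'}$ is $(L,n^{-2})$-close to $P_\theta$ once
$r\le c'\eps/\sqrt{\ln n}$, for a small constant $c'$.

Let $\zeta=\TV(P_\theta,P_{\theta'})$. Pinsker's inequality gives $\zeta\le r/a$. For a
reverse bound, put $v=(\theta'-\theta)/r$ and
\[
Y=\sum_iv_{i,X_{\pi_i}}\big(X_i-\theta_{i,X_{\pi_i}}\big)
=\sum_iv_{i,X_{\pi_i}}\big(X_i-\theta'_{i,X_{\pi_i}}\big)+r\sum_iv_{i,X_{\pi_i}}^2 .
\]
The first sum is a martingale under $P_\theta$, and the second is a martingale under
$P_{\theta'}$. Each has mean zero and exceeds $s$ in absolute value with probability
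at most $2e^{-2s^2}$. The last term lies in $[0,r]$. Its mean is at least
$a^{\bar\pi}r$, since every parent configuration has probability at least
$a^{\bar\pi}$. Clipping $Y$ at $\pm(r+\sqrt{\ln n})$ changes either mean by at most
$n^{-2}$, so
\[
a^{\bar\pi}r\le\E_{\theta'}Y-\E_\theta Y\le2\zeta\big(r+\sqrt{\ln n}\big)+2n^{-2}.
\]
Let $\alpha=c''\eps/\ln n$ with $c''$ small. For $C$ large, $\zeta\le4\alpha$ then
implies $r\le c'\eps/\sqrt{\ln n}$.

We use the following result of \citet{bksw}. Given $N$ distributions, one of which is
within total variation $\alpha$ of $P$, an $L$-DP algorithm selects one within
$4\alpha$ of $P$, with probability at least $1-\beta$, from
$O(\ln(N/\beta)(\alpha^{-2}+(\alpha L)^{-1}))$ samples. Apply it to a grid that
covers the parameter set to Euclidean radius $a\alpha$. There are at most
$m2^{\bar\pi}$ parameters, so $\ln N=O(m\ln n)$, and $O(m\eps^{-2}\ln^3n)$ samples
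suffice. Proposition~\ref{prop:learn} completes the proof of part~1.

\paragraph{Part 2.} Recode records as points of $\{-1,1\}^m$. Let
$r=\sqrt{m/n}/20\le1/20$ and $c_1=10^{-6}$. By Hoeffding's inequality, a greedy
choice gives $N=\lceil e^{c_1m}\rceil$ sign vectors with pairwise inner products at
most $m/2$. For each such $u$, let $P_u$ have independent coordinates with means
$ru_i/\sqrt m$, and let $P_0$ be uniform. These distributions belong to the model,
whatever the graph. Expanding the product gives
\[
\frac{P_u(X)}{P_0(X)}=1+\frac{r\langle u,X\rangle}{\sqrt m}+R_u(X),\qquad
\E_0R_u^2\le e^{r^2}-1-r^2\le r^4 .
\]
In particular $\TV(P_u,P_0)\le r$. Let $\phi_v(X)=\mathrm{sign}\langle v,X\rangle$.
By symmetry, $\E_u\phi_v$ is within $r^2$ of $\sigma r\langle u,v\rangle/m$, where
$\sigma=\E_0|\langle v,X\rangle|/\sqrt m\ge1/\sqrt2$ by Khintchine's inequality. So
for $v\ne u$,
\[
\E_u(\phi_u-\phi_v)\ge\frac r{2\sqrt2}-2r^2\ge\frac r4 .
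\]
Let $A_u$ be the set of datasets with $\sum_{j=1}^n(\phi_u-\phi_v)(x_j)\ge rn/8$ for
all $v\ne u$. Hoeffding's inequality gives
$P_u^n(A_u^c)\le(N-1)e^{-r^2n/512}\le e^{-c_1m}$. One record changes each of these
sums by at most $4$, so the sets have pairwise distance at least $rn/16$. For $c$
small, Lemma~\ref{lem:ptr} gives an $(\eps,\delta)$-DP mechanism $M$ that outputs $u$
under $P_u^n$ with probability at least $1-\delta-e^{-c_1m}$.

Now let $M'$ be $\eps'$-DP. Under $P_0^n$ it outputs some $u$ with probability at most
$1/N$. Couple $P_u^n$ and $P_0^n$ record by record. By the Chernoff bound, they differ
in more than $2rn$ records with probability at most $e^{-rn/3}\le e^{-m/60}$. So under
$P_u^n$ the mechanism $M'$ outputs $u$ with probability at most
$e^{2\eps'rn}/N+e^{-m/60}$. If $\eps'\le5c_1\sqrt{m/n}$, this is at most
$2e^{-c_1m/2}$. Taking $c=c_1/2$ proves part~2. \qed

\end{document}
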